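# A Short Proof of the Instability of Non-Adapted Interleaved Regulators in Synchronized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interleaved regulator reshapes several flows through one FIFO queue, as in IEEE TSN Asynchronous Traffic Shaping. Thomas and Le Boudec proved that, if it enforces the source contracts without any margin and is fed by at least three upstream systems, its delay can be unbounded for any nonzero tolerances on clock speed and synchronization error. Their proof coordinates one nonideal clock per upstream system. We give a simpler proof that uses two flows, one nonideal clock and one telescoping sum. The first flow sends periodically at its contract rate, so it never recovers from a delay. The second flow occasionally delays it a little more. The proof applies to any leaky-bucket contracts, with packet sizes chosen by the adversary, and needs only two upstream systems. As complements, we show that a single upstream system cannot cause instability, and we find the supremum, over all contracts, of the rate of divergence when clocks have no jitter.

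## I. Introduction

Time-sensitive networks use regulators to restore the traffic contract of each flow after a multiplexing stage. The interleaved regulator (IR) does so with a single queue for many flows [2]. With ideal clocks, an IR that follows a FIFO system and enforces the source contracts adds nothing to the worst-case delay of the aggregate [3].

Real clocks are not ideal, but synchronization keeps their errors bounded, and one might expect the delay penalty to be bounded too. Thomas and Le Boudec showed that this holds for per-flow regulators and fails for the IR [1, Props. 9 and 10]. The failure is the subject of this paper.

Consider a flow whose contract allows one packet every $I$ seconds, and which sends at exactly this pace. The IR must keep these packets at least $I$ seconds apart. Once one of them is late, all later ones are at least as late. It is therefore enough to find one event that makes the flow slightly later, and to repeat it. The event is a short speed-up of the clock of a second source. Between two events, this clock can return to the correct time at leisure, because the first flow keeps the delay.

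Our contributions are as follows.

- We turn this observation into a short proof of [1, Prop. 10], directly from the definitions. It covers two or more upstream systems, any leaky-bucket contracts, and any FIFO system with bounded delay (Proposition 1).
- We show that the delay is bounded when there is only one upstream system (Proposition 2).
- For contracts with a small enough burst-to-rate ratio and at least three upstream systems, we improve on the rate of divergence noted in [1]. Our rate is optimal for clocks without jitter (Proposition 3).

Section II reviews earlier work. Sections III and IV give the background and the model, Section V states the results, and Section VI concludes. The proofs are in the Appendix. Appendix A contains the entire instability proof and does not use the other two results.

## II. Related work

The IR is due to Specht and Samii [2]. Le Boudec [3] proved its shaping-for-free property by comparing it with an explicit feasible release schedule. We borrow this comparison for our upper bounds.

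The time model and the instability result are from [1], whose construction is the only earlier proof of this result that we know. In it, $n\ge3$ sources take turns sending a pair of packets. Each source has its own piecewise-linear clock, which runs fast during its turn. The IR needs more time for each pair than the pair takes to arrive. The clocks are staggered so that each pair arrives before the IR has finished with the previous one, and the contracts are computed from the clock parameters. The delay is then propagated from source to source and from period to period. Aguirre Rodrigo [4] studied this instability by simulation.

The IR can also be unstable after packet elimination [5] and after other non-FIFO systems [6]. The "Spring" adversary of [6] again chains the packet pairs of three flows. Lübeck et al. [7] simulate it and evaluate countermeasures.

We keep from [1] the idea of compressing conformant traffic with a fast clock and passing the resulting delay to another flow by head-of-line blocking. That a greedy flow retains a delay is also visible in the one-flow example for [1, Prop. 8]. The new step is to use such a flow to accumulate the delays caused by another. This removes the rotation among sources, the staggered clocks, the need for one disturbance to start before the previous one is cleared, and the tuning of the contracts. We return to the rotation of [1] only to optimize the rate in Proposition 3.

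## III. Background on Interleaved Regulators

A *contract* is a leaky-bucket arrival curve $\gamma_{r,b}$, with rate $r>0$ and burst $b>0$. A flow whose packets have sizes $\ell_1,\ell_2,\dots$ and dates $t_1\le t_2\le\cdots$ *conforms* to it if

$$
\ell_p+\dots+\ell_m\le b+r\,(t_m-t_p)\qquad\text{for all }p\le m. \tag{1}
$$

This is the usual arrival-curve constraint, written with packet dates [3, Thm. 1].

An IR holds one contract per flow and stores all packets in one unlimited FIFO queue. It releases each packet at the earliest date that satisfies three conditions: the packet has arrived, all packets ahead of it have been released, and the release dates of its flow satisfy (1). The IR reads these dates on its own clock.

## IV. System model

### A. The Synchronized Time-Model

We use the model of [1], with parameters $\rho>1$ (stability), $\eta\ge0$ (jitter) and $\Delta>0$ (time error). Clock $\mathcal H_i$ shows $h_i(t)$ at true time $t$, where $h_i$ is a continuous increasing bijection of $\mathbb R$. True time counts as one of the clocks. The clocks are *admissible* if every relative time function $d=h_j\circ h_i^{-1}$ satisfies, for all $s\le t$,

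$$
\frac{t-s-\eta}{\rho}\le d(t)-d(s)\le\rho\,(t-s)+\eta, \tag{2}
$$

$$
|d(t)-t|\le\Delta. \tag{3}
$$

Traffic starts at true time $0$. Conditions (2) and (3) are invariant under a common shift of the time origin, so our trajectories can be postponed beyond any start-up period.

### B. Network Model

There are $n$ upstream systems. System $j$ emits one or more flows, each of which must conform to its contract when dates are read on $\mathcal H_j$. The adversary chooses the dates and sizes of the packets, with finitely many packets in any bounded interval.

All packets cross a lossless FIFO system $S$, with a true delay of at most $D$ (possibly $D=0$), and then enter an IR. The IR is *non-adapted*: it enforces for each flow the same contract as the source.

We say that the IR *diverges at rate $c>0$* if every flow sends packets at arbitrarily late times and, for some constant $C$, every packet sent at true time $t$ stays in the IR for at least $ct-C$. By (3), two clocks disagree on any duration by at most $2\Delta$. Divergence in true time therefore means that every flow has unbounded latency within the IR, observed with any clock.

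## V. Synchronized networks with interleaved regulators

### A. Instability With Two or More Upstream Systems

**Proposition 1** (Instability of non-adapted synchronized IRs). *Let $n\ge2$, $\rho>1$, $\eta\ge0$ and $\Delta>0$. For any leaky-bucket contracts and any FIFO system with bounded delay, there exist admissible clocks and conformant traffic for which the non-adapted IR diverges at a positive rate. All clocks but one can be taken ideal.*

The proof is in Appendix A. Proposition 10 of [1] asserts that, for $n\ge3$ and the same range of $\rho,\eta,\Delta$, some FIFO system, admissible clocks and conformant traffic give the flows unbounded latency within the IR, observed with any clock. It is contained in Proposition 1, whether the leaky-bucket contracts are regarded as given or, as in the proof in [1], as chosen by the adversary.

Here is an informal example with an exaggerated clock error. Flow $f$ is allowed one packet every 10 time units and sends at that pace. Flow $g$ is allowed one packet every 11 units. Every 40 units, the clock of $g$ briefly counts 11 units in 8 true units. This lets $g$ place two packets between consecutive packets of $f$.

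| Flow | $f$ | $g$ | $g$ | $f$ | $f$ | $f$ | $f$ | $g$ | $g$ | $f$ | … | $f$ | $g$ | $g$ | $f$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Arrival | 0 | 1 | 9 | 10 | 20 | 30 | 40 | 41 | 49 | 50 | … | 80 | 81 | 89 | 90 |
| Release | 0 | 1 | 12 | 12 | 22 | 32 | 42 | 42 | 53 | 53 | … | 83 | 83 | 94 | 94 |
| Delay of $f$ | 0 | | | 2 | 2 | 2 | 2 | | | 3 | … | 3 | | | 4 |

At the output, every gap of $f$ lasts at least 10 units, and a gap that contains a pair of $g$ lasts at least 11.

**Remark:** The disturbances can be arbitrarily rare, so $g$ needs only an arbitrarily small fraction of its contract rate.

**Numerical Application to TSN:** Take $\rho=1+2\cdot10^{-4}$ and $\Delta=1\,\mu$s, as in [1], and two flows with $b/r=1$ ms. Appendix A adds about 64 ns of delay every 4 ms, that is, about $16\,\mu$s per second.

### B. Stability With One Upstream System

The condition $n\ge2$ cannot be dropped.

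**Proposition 2** (Delay bound with a common source clock). *Let $n=1$. For any number of flows, admissible clocks and conformant traffic, the true delay through $S$ and the non-adapted IR is at most $D+4\Delta$.*

The proof is in Appendix B. The same bound was obtained for a per-flow regulator in [1, Prop. 9].

### C. The Rate of Divergence

The construction for Proposition 1 is designed for simplicity. To describe how fast the delay can grow, define

$$
\kappa=\frac{(n-1)(\rho-1)}{\rho+n-1},\qquad\text{so that}\qquad(1+\kappa)\Bigl(1+\frac{n-1}{\rho}\Bigr)=n. \tag{4}
$$

**Proposition 3** (Rate of divergence of non-adapted synchronized IRs). *Let $n\ge2$, $\rho>1$, $\eta\ge0$ and $\Delta>0$.*

1. *Assume that each upstream system has a flow with $b/r\le\Delta/(2\rho\kappa)$. For every $c\in(0,\kappa)$, there exist admissible clocks and conformant traffic for which the IR diverges at rate $c$.*
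2. *Assume that $\eta=0$. For any contracts, admissible clocks and conformant traffic, a packet sent at true time $t$ has a true delay of at most $\kappa t+D+(6+2\kappa)\Delta$ through $S$ and the IR.*

The proof is in Appendix C. The construction of [1] approaches the rate $\min(\tfrac12,\sqrt\rho-1)$ for $n\ge3$. For such $n$, we have $\kappa\ge2(\rho-1)/(\rho+2)$. This exceeds $\sqrt\rho-1$ when $\rho<4$ and is at least $1$ otherwise. Hence the rate of [1] is recovered as well.

**Numerical Application to TSN:** With the values above, item 1 applies for $n=2$ and $n=3$ whenever $b/r\le3.7$ ms. It gives about $100\,\mu$s of additional delay per second with two systems, and about $133\,\mu$s with three.

## VI. Conclusion

The instability of a non-adapted IR in a synchronized network follows from two facts. A periodic flow that saturates its contract cannot make up for lost time, and a second flow with a slightly irregular clock can make it lose time again and again. Two upstream systems are enough, and one is not. We have not determined the exact worst-case rate of divergence when $\eta>0$, nor for given contracts with a large burst-to-rate ratio.

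## References

[1] L. Thomas and J.-Y. Le Boudec, "On time synchronization issues in time-sensitive networks with regulators and nonideal clocks," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 2, art. 27, 2020. Propositions are numbered as in arXiv:2002.04269.

[2] J. Specht and S. Samii, "Urgency-based scheduler for time-sensitive switched Ethernet networks," in *Proc. ECRTS*, pp. 75–85, 2016.

[3] J.-Y. Le Boudec, "A theory of traffic regulators for deterministic networks with application to interleaved regulators," *IEEE/ACM Trans. Netw.*, vol. 26, pp. 2721–2733, 2018. arXiv:1801.08477.

[4] G. Aguirre Rodrigo, "Simulation of instability in time-sensitive networks with regulators and imperfect clocks," Master's thesis, Universitat Politècnica de Catalunya, 2020.

[5] L. Thomas, A. Mifdaoui, and J.-Y. Le Boudec, "Worst-case delay bounds in time-sensitive networks with packet replication and elimination," *IEEE/ACM Trans. Netw.*, 2022. arXiv:2110.05808.

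[6] L. Thomas and J.-Y. Le Boudec, "Network-calculus service curves of the interleaved regulator," arXiv:2305.18036, 2023.

[7] T. Lübeck, P. Meyer, T. Häckel, F. Korf, and T. C. Schmidt, "Asynchronous traffic shaping and redundancy: Avoiding unbounded latencies in in-car networks," in *Proc. IEEE VNC*, 2025. arXiv:2504.01946.

## Appendix

### A. Proof of Proposition 1

For a flow with contract $\gamma_{r,b}$, a *batch of length $L$* is a packet of size $b$ followed by $q=\lceil rL/b\rceil$ packets of size $rL/q$, at intervals of $L/q$ on the source clock. It carries $b+rL$ bits, so by (1) the IR needs at least $L$ to release it. Batches separated by pauses of at least $b/r$ satisfy (1) at the source, because each packet has a size $\ell\le b$ and comes at least $\ell/r$ after its predecessor.

Pick a flow $f$ of system 1 and a flow $g$ of system 2, and set

$$
I=b_f/r_f,\qquad\varepsilon=\min\{\Delta,\ (1-1/\rho)I/\pi\}.
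$$

*Adversarial Clocks:* Every clock shows the true time, except

$$
h_2(t)=t-\varepsilon\cos(\pi t/I).
$$

We have $|h_2(t)-t|\le\Delta$ and $|h_2'-1|\le1-1/\rho$, hence $1/\rho\le h_2'\le\rho$. Thus $h_2$ and its inverse satisfy (2) and (3), and the clocks are admissible.

*Adversarial Traffic:* Every flow other than $g$ sends a packet of size $b$ every $b/r$ local seconds, starting at true time $0$, where $\gamma_{r,b}$ is its contract. This is conformant, and packet $k=0,1,\dots$ of $f$ is sent at true time $kI$.

Fix an even integer $K$ with $KI\ge I+\varepsilon+b_g/r_g$. For $k=0,K,2K,\dots$, flow $g$ starts a batch of length $I+\varepsilon$ at local time $kI-\varepsilon/2$. This is conformant by the choice of $K$. As $k$ is even,

$$
h_2(kI)=kI-\varepsilon,\qquad h_2\bigl((k+1)I\bigr)=(k+1)I+\varepsilon,
$$

so the batch is sent strictly between packets $k$ and $k+1$ of $f$.

*Delay:* Let $E_k$ be the time at which the IR releases packet $k$ of $f$. The contract of $f$ forces $E_{k+1}-E_k\ge I$ for every $k$. When $K$ divides $k$, FIFO order forces a whole batch of $g$ to be released within $[E_k,E_{k+1}]$, so $E_{k+1}-E_k\ge I+\varepsilon$. Summing from $E_0\ge0$ gives

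$$
E_k\ge kI+\frac{k\varepsilon}{K}.
$$

A packet of any flow sent at a time $t\in(kI,(k+1)I]$ enters the IR by $(k+1)I+D$ and leaves no earlier than $E_k$. It stays at least $k\varepsilon/K-I-D$. As $k\ge t/I-1$, the IR diverges at rate $\varepsilon/(KI)$. ∎

### B. Proof of Proposition 2

The following lemma holds for any $n$ and adapts the comparison argument of [3].

**Lemma 1.** *Assume that the clocks are admissible and the traffic is conformant. Let $H$ satisfy $H(0)=h_1(0)$ and $H(t)-H(s)\ge h_j(t)-h_j(s)$ for all $0\le s\le t$ and $j=1,\dots,n$. Then a packet sent at true time $t$ leaves the IR by true time $H(t)+D+3\Delta$.*

*Proof.* Give this packet the deadline $H(t)+D+2\Delta$ on the clock of the IR. The deadlines are nondecreasing in queue order. Within each flow they satisfy (1), because they are at least as far apart as the local sending dates. Each packet arrives by its deadline: on arrival the IR clock shows at most $t+D+\Delta$, and $t\le h_1(t)+\Delta\le H(t)+\Delta$.

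Suppose that all packets ahead of a given packet meet their deadlines. Then its own deadline satisfies the three release conditions of Section III, because earlier releases of its predecessors only relax these conditions. The IR chooses the earliest possible date, so by induction every deadline is met. Converting to true time adds at most $\Delta$. ∎

*Proof of Proposition 2.* Apply Lemma 1 with $H=h_1$, and use $h_1(t)\le t+\Delta$. ∎

### C. Proof of Proposition 3

(1) Let $W=\Delta/(2\kappa)$, and call the true-time interval $[kW,(k+1)W)$ slot $k$, for $k\in\mathbb Z$. The clocks of $S$ and of the IR are ideal, and $h_j(0)=0$ for all $j$. During slot $k$, the clock of the system $j\equiv k\pmod n$ runs at speed $1+\kappa$, and the other source clocks run at speed $(1+\kappa)/\rho$.

By (4), $h_j(t)-t$ rises by $\kappa W=\Delta/2$ in one slot and falls by the same amount over the next $n-1$ slots. It vanishes at $0$, so $|h_j(t)-t|\le\Delta/2$, which gives (3). All speeds, including $1$, lie in $[(1+\kappa)/\rho,\,1+\kappa]$. Their ratios therefore lie in $[1/\rho,\rho]$, which gives (2).

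In each system, select a flow with $b/r\le W/\rho$. In each slot $k\ge0$, the selected flow of the fast system sends a batch of length $(1+c)W$. Since $c<\kappa$, the batch can be placed strictly inside the slot. Two batches of one flow are separated by a full slot, hence by at least $W/\rho\ge b/r$ on the source clock, so the flow is conformant. The other flows are periodic, as in Appendix A.

The IR releases the batches one after another and needs at least $(1+c)W$ for each. A packet sent at a time $t$ in slot $k$ is behind $k$ batches, so it leaves no earlier than $k(1+c)W$. It enters the IR by $(k+1)W+D$, and thus stays at least

$$
ckW-W-D\ge ct-(1+c)W-D.
$$

(2) With $\eta=0$, condition (2) makes every $h_j$ Lipschitz and gives $h_i'\ge h_j'/\rho$ almost everywhere, for all $i,j$. Let $v=\max_{1\le j\le n}h_j'$. By (4), almost everywhere,

$$
\sum_{j=1}^nh_j'\ge\Bigl(1+\frac{n-1}{\rho}\Bigr)v=\frac{nv}{1+\kappa}.
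$$

The function $H(t)=h_1(0)+\int_0^tv$ meets the assumptions of Lemma 1, and by (3)

$$
H(t)\le\Delta+\frac{1+\kappa}{n}\sum_{j=1}^n\bigl(h_j(t)-h_j(0)\bigr)\le\Delta+(1+\kappa)(t+2\Delta).
$$

The delay is therefore at most $H(t)+D+3\Delta-t\le\kappa t+D+(6+2\kappa)\Delta$. ∎
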